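\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LKvr}{\ensuremath{\mathbf{LKv}^r}}
\newcommand{\ELKvr}{\ensuremath{\mathbf{ELKv}^r}}
\newcommand{\SLKvr}{\ensuremath{\mathbb{LKV}^r}}
\newcommand{\PSPACE}{\textbf{PSPACE}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}

\begin{document}

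\title{Completeness and complexity of the knowing-what logic\\ on Horn classes of models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The operator $\nabla_i(\phi,d)$ of Wang and Fan says that agent $i$ knows what the value of $d$ is, given $\phi$. Its logic has been axiomatized on S5 models and on arbitrary Kripke models, and Ding proved it \PSPACE-complete on the latter. We treat every model class obtained by constraining each agent's relation separately with equality-free universal Horn clauses and, optionally, seriality. For each such class we give an explicit, in general infinite, strongly complete axiomatization. When all the constraints come from the modal cube, finitely many schemas suffice over the standard rules if and only if no agent has the class KTB. When only finitely many different constraints are used, satisfiability is polynomial-time equivalent to that of ordinary modal logic on the same frames. Hence it is \NP-complete or \PSPACE-complete for one agent and any finite consistent set of clauses, and it is \PSPACE-complete for multi-agent S4, KD45 and S5.
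\end{abstract}

\section{Introduction}

Epistemic logic usually takes the object of knowledge to be a proposition. An agent may also know \emph{what} something is, such as a password or a key. Plaza \cite{Plaza} introduced an operator for this kind of knowledge. Wang and Fan \cite{WF13,WF14} made it conditional and axiomatized the resulting logic \ELKvr\ on multi-agent S5 models. Ding \cite{Ding} studied the same language, under the name \LKvr, on arbitrary Kripke models. He proved that the system of Wang and Fan, with its S5 axioms removed, is strongly complete, and that satisfiability is \PSPACE-complete. He asked for a completeness method that works on other model classes, and for the complexity on S5.

Later work has concentrated on these two ends of the scale. Gu and Wang \cite{GW} gave a value-free semantics and a shorter completeness proof for arbitrary models. On S5, complete and decidable logics are known for richer languages, with dependence between values \cite{Baltag}, group knowledge \cite{BS}, or successor arithmetic \cite{HWang}. Artale et al.\ \cite{Artale} proved decidability on K and S5 for monodic first-order fragments with non-rigid constants. We know of no general treatment of the classes in between, although they include the usual models of belief and of knowledge without negative introspection. For ordinary modal logic, the work of Hemaspaandra and Schnoor \cite{HS} and of Michaliszyn, Otop and Kiero\'nski \cite{MOK} determines the complexity on every class defined by a universal Horn sentence in one relation.

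The difficulty with the classes in between is that successor sets overlap. Different worlds impose equations on the values at their common successors, and these equations form chains that no single world can see. In this paper we let each agent's relation be constrained separately by equality-free universal Horn clauses and, optionally, seriality. We prove three results.

First, every such class has an explicit strongly complete axiomatization, whose main axioms describe the chains just mentioned (Theorem~\ref{thm.horn}).

Second, suppose each agent has one of the fifteen classes of the modal cube. Then the logic has a finite axiomatization over the standard rules exactly when no agent has the class KTB of all reflexive symmetric frames (Theorem~\ref{thm.cube}). We list the axioms for the other fourteen classes. Reflexivity alone and symmetry alone need no new axiom for $\nabla$, whereas together they need axioms of unbounded modal depth.

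Third, suppose only finitely many different classes are used. Then a satisfiable formula of length $n$ needs only $n^{O(n)}$ values, and satisfiability is polynomial-time equivalent to ordinary modal satisfiability on the same frames (Theorems~\ref{thm.values} and~\ref{thm.complexity}). Here an agent may also have any class of transitive frames closed under subframes and disjoint unions. Ding's complexity theorem is the case with no constraints, and his question about S5 is answered by another special case. The bound on values does not pass through a finite model property. In the main case it is proved by colouring the values at random.

Section 2 fixes the definitions and two tools. Section 3 deals with completeness and Section 4 with complexity. Section 5 lists some open questions.

\section{Preliminaries}

We use the notation of \cite{Ding}. Let $\BP$ and $\D$ be countably infinite sets of proposition letters and constants, and let $\Ag$ be a non-empty, at most countable set of agents. The formulas of \LKvr\ are
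$$\phi ::= \top\mid p\mid\lnot\phi\mid(\phi\land\phi)\mid\Box_i\phi\mid\nabla_i(\phi,d)\qquad(p\in\BP,\ i\in\Ag,\ d\in\D),$$
with the usual abbreviations. Both $\Box_i$ and $\nabla_i$ add one to the modal depth. A formula without $\nabla$ is \emph{ordinary}.

A model is a tuple $\M=\lr{S,O,(\to_i)_{i\in\Ag},V,V_\D}$, where $\lr{S,(\to_i),V}$ is a Kripke model, $O$ is a set of values, and $V_\D:\D\times S\to O$. The Boolean connectives and $\Box_i$ have their usual meaning, and
$$\M,s\vDash\nabla_i(\phi,d)\iff\{V_\D(d,t)\mid s\to_i t,\ \M,t\vDash\phi\}\text{ has at most one element.}$$
The system \SLKvr\ has the following axiom schemas.
\begin{center}
\begin{tabular}{ll}
\ax{TAUT} & propositional tautologies\\
\ax{K} & $\Box_i(\phi\to\psi)\to(\Box_i\phi\to\Box_i\psi)$\\
\ax{DISTV} & $\Box_i(\phi\to\psi)\to(\nabla_i(\psi,d)\to\nabla_i(\phi,d))$\\
\ax{V\bot} & $\nabla_i(\bot,d)$\\
\ax{V{\lor}} & $\Diamond_i(\phi\land\psi)\land\nabla_i(\phi,d)\land\nabla_i(\psi,d)\to\nabla_i(\phi\lor\psi,d)$
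\end{tabular}
\end{center}
Its rules, which we call the \emph{standard rules}, are modus ponens, necessitation for each $\Box_i$, and replacement of provable equivalents. When $i$ and $d$ are fixed we write $\Box$, $\Diamond$, $\nabla\phi$ and $\to$. By \ax{DISTV}, $\vdash\phi\to\psi$ implies $\vdash\nabla\psi\to\nabla\phi$.

A \emph{graph} is a non-empty set with a binary relation. Paths are directed and may repeat vertices. A \emph{homomorphism} is a map that preserves edges. A \emph{Horn clause} is the universal closure of $A_1\land\dots\land A_k\to B$, where $k\ge0$, each $A_j$ is an atom $xRy$, and the head $B$ is such an atom or $\bot$. Equality is not allowed.

\begin{definition}
For a set $H$ of Horn clauses, let $\mathcal G(H)$ be the class of graphs in which every weakly connected component satisfies $H$. A \emph{Horn class} is either $\mathcal G(H)$ or the class of its serial members. A \emph{transitive subframe class} is a class of transitive graphs closed under isomorphisms, induced subgraphs and disjoint unions. Given a family $\CC=(\CC_i)_{i\in\Ag}$ of classes of these kinds, a \emph{$\CC$-model} is a model with $\lr{S,\to_i}\in\CC_i$ for all $i$.
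\end{definition}

Reading $H$ componentwise makes Horn classes closed under disjoint unions. For one agent it does not change the set of satisfiable formulas. For reflexivity (T), symmetry (B), transitivity (4) and Euclideanness (5) it does not even change the class. The fifteen classes defined by these four conditions and seriality (D) are the \emph{cube classes}. The frames of GL and those of S4.3 are examples of transitive subframe classes.

Our first tool is the Horn closure of a tree, as used in \cite{HS,MOK}. Trees are rooted, every node has a finite level, and edges lead from parents to children. A subtree is \emph{initial} if it is closed under taking parents. With $H$ understood, $\cl(t)$ is the graph on the nodes of $t$ with the least relation that contains the tree edges and satisfies those clauses of $H$ whose heads are atoms.

\begin{lemma}\label{lem.cl}
Let $t$ be a tree.
\begin{enumerate}
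\item[(a)] If $f$ is a homomorphism from $t$ into a member of $\mathcal G(H)$, then $f$ is also a homomorphism from $\cl(t)$, and $\cl(t)$ satisfies $H$.
\item[(b)] Any finitely many nodes and edges of $\cl(t)$ belong to $\cl(t_0)$ for some finite initial subtree $t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The image of $f$ lies in one component. So $\{\lr{x,y}\mid f(x)\to f(y)\}$ contains the tree edges and satisfies the clauses with atomic heads. If $\cl(t)$ violated a clause with head $\bot$, that component would violate it too.

(b) The graphs $\cl(t_0)$ form a directed family of subgraphs of $\cl(t)$. Their union contains the tree edges and satisfies the clauses with atomic heads.
\end{proof}

The second tool lets us treat the agents one at a time. It is the construction familiar from fusions of modal logics \cite{KW}, with a renaming of values added. Fix a set $\Lambda$ of labels and a set $O$ of values. An \emph{$i$-piece} is a graph $\lr{U,\to}\in\CC_i$ with a distinguished point $r$, called its root, and maps $\lambda:U\to\Lambda$ and $v:\D\times U\to O$. A \emph{copy} of it is an isomorphic piece in which each $v(d,\cdot)$ may be composed with a permutation of $O$. We write $\dist(r,x)\in\N\cup\{\infty\}$ for the length of a shortest path from $r$ to $x$ in the piece.

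\begin{lemma}[gluing]\label{lem.glue}
Suppose that for all $\tau\in\Lambda$ and $i\in\Ag$ we have an $i$-piece $P(\tau,i)$ whose root is labelled $\tau$. For every $\tau_0\in\Lambda$ there are a structure $\lr{S,(\to_i),\lambda,V_\D}$, a point $s_0$ labelled $\tau_0$, and a map $\delta:S\to\N\cup\{\infty\}$ such that:
\begin{enumerate}
\item[(a)] for each $i$, $\lr{S,\to_i,\lambda,V_\D}$ is a disjoint union of copies of pieces $P(\tau,i)$, and so $\lr{S,\to_i}\in\CC_i$;
\item[(b)] $\delta(s_0)=0$, and $\delta(x)=\delta(r)+\dist(r,x)$ whenever $x$ lies in one of these copies with root $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $s_0$ alone, with arbitrary values. In each of $\omega$ rounds, consider every point $x$ already present and every $i$ such that $x$ does not yet lie in a copy for agent $i$. Add a copy of $P(\lambda(x),i)$ whose root is $x$ and whose other points are new. Choose the permutations so that $x$ keeps its values, and define $\delta$ on the new points by (b). In the limit, every point lies in exactly one copy for each agent.
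\end{proof}

\section{Completeness}

In this section every $\CC_i$ is a Horn class. We unravel the canonical relation of one agent into a tree, close the tree under that agent's clauses, and assign values to its nodes. We first isolate the conditions that such an assignment must meet. We then give axioms that guarantee them.

\subsection{A criterion for completeness}

Fix a system obtained from \SLKvr\ by adding axioms. The letters $\Gamma,\Delta,\Theta$ range over its maximal consistent sets, and $\Gamma\to_i\Delta$ means $\{\phi\mid\Box_i\phi\in\Gamma\}\subseteq\Delta$.

\begin{definition}
Fix $i$ and $d$. Write $\Delta\approx_\Gamma\Theta$ if $\Delta$ and $\Theta$ are successors of $\Gamma$ and there is $\phi\in\Delta\cap\Theta$ with $\nabla\phi\in\Gamma$. Say that $\Delta$ is \emph{pinned at} $\Gamma$ if $\Delta\approx_\Gamma\Delta$.
\end{definition}

On the successors of $\Gamma$, this is the complement of the canonical ternary relation of Gu and Wang. The next lemma corresponds to their Proposition 3.2 and Lemma 3.8 \cite{GW}, which build on \cite{WF14}. We include a short proof.

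\begin{lemma}\label{lem.exist}
The relation $\approx_\Gamma$ is symmetric and transitive. If $\nabla\phi\notin\Gamma$, then $\Gamma$ has successors $\Delta,\Theta$, possibly equal, with $\phi\in\Delta\cap\Theta$ and $\Delta\not\approx_\Gamma\Theta$.
\end{lemma}
\begin{proof}
For a successor $\Delta$, the set $X_\Delta=\{\chi\in\Delta\mid\nabla\chi\in\Gamma\}$ is closed under disjunction by \ax{V{\lor}}. This gives transitivity, and symmetry is clear.

Suppose there are no such $\Delta,\Theta$. If no successor contains $\phi$, then $\Box(\phi\to\bot)\in\Gamma$, so $\nabla\phi\in\Gamma$ by \ax{V\bot} and \ax{DISTV}. Otherwise fix a successor $\Delta$ containing $\phi$. Every successor containing $\phi$ meets $X_\Delta$. So $X_\Delta\neq\emptyset$, and
$$\{\psi\mid\Box\psi\in\Gamma\}\cup\{\phi\}\cup\{\lnot\chi\mid\chi\in X_\Delta\}$$
is inconsistent. Hence $\Box(\phi\to\chi)\in\Gamma$ for some $\chi\in X_\Delta$, and again $\nabla\phi\in\Gamma$.
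\end{proof}

Let $T(\Gamma,i)$ be the tree whose root is labelled $\Gamma$ and in which a node labelled $\Delta$ has \emph{two} children labelled $\Theta$ for each $\Theta$ with $\Delta\to_i\Theta$. This doubling and unravelling also appears in \cite{GW}. Write $\Gamma_x$ for the label of $x$, and $y\approx_x z$ for $\Gamma_y\approx_{\Gamma_x}\Gamma_z$.

\begin{definition}
The system is \emph{adequate for} $i$ if every tree $T=T(\Gamma,i)$ satisfies
\begin{description}
\item[(C0)] $\cl(T)\in\CC_i$, and $x\to y$ in $\cl(T)$ implies $\Gamma_x\to_i\Gamma_y$,
\end{description}
and for every $d$ there is a function $v$ on $T$ such that
\begin{description}
\item[(C1)] if $x\to y$ and $x\to z$ in $\cl(T)$ and $y\approx_x z$, then $v(y)=v(z)$;
\item[(C2)] if $y,z$ are distinct children of $x$ and $v(y)=v(z)$, then $y\approx_x z$.
\end{description}
\end{definition}

\begin{lemma}[truth lemma]\label{lem.truth}
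If the system is adequate for every agent, then every consistent set is satisfied in a $\CC$-model.
\end{lemma}
\begin{proof}
The trees have at most continuum many nodes, so we may take all values in $\mathbb R$. Each $\cl(T(\Gamma,i))$ is then an $i$-piece. Glue these pieces, starting from a maximal consistent extension of the given set, and make $p$ true at $x$ iff $p\in\Gamma_x$. We show by induction that $\phi$ is true at $x$ iff $\phi\in\Gamma_x$.

The Boolean cases are immediate. If $\Box_i\psi\in\Gamma_x$, use (C0). If $\Box_i\psi\notin\Gamma_x$, then some child of $x$ in its copy for $i$ has $\lnot\psi$ in its label. If $\nabla_i(\psi,d)\in\Gamma_x$, any two $\psi$-successors of $x$ are related by $\approx_x$, so they have the same value by (C1). If $\nabla_i(\psi,d)\notin\Gamma_x$, Lemma~\ref{lem.exist} and the doubling give distinct children $y,z$ of $x$ with $\psi\in\Gamma_y\cap\Gamma_z$ and $y\not\approx_x z$. Their values differ by (C2).
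\end{proof}

\subsection{Arbitrary Horn classes}

Fix an agent $i$ with clause set $H$. Let $t$ be a finite tree and let $\alpha$ assign a formula to each node. Define
$$\hat\alpha(x)=\alpha(x)\land\bigwedge_{y\text{ a child of }x}\Diamond\hat\alpha(y),$$
and let $[t,\alpha]$ be $\hat\alpha$ of the root. A \emph{realization} of $\alpha$ in a model is a homomorphism $f:t\to\lr{S,\to_i}$ with $\alpha(x)$ true at $f(x)$ for all $x$. Thus $[t,\alpha]$ is true at $s$ iff some realization sends the root to $s$. To \emph{put} a formula at $x$ is to add it as a conjunct of $\alpha(x)$, which is initially $\top$.

The \emph{tree axioms} for $i$ are the following, for all finite trees $t$, together with $\Diamond\top$ if $\CC_i$ requires seriality.
\begin{description}
\item[\ax{H\bot}] $\lnot[t,\alpha]$, where $\cl(t)$ violates $H$ and $\alpha$ is constantly $\top$.
\item[\ax{H\Box}] $\lnot[t,\alpha]$, where $x\to y$ in $\cl(t)$, and $\alpha$ puts $\Box\phi$ at $x$ and $\lnot\phi$ at $y$.
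\item[\ax{H\nabla}] Let $y,z$ be distinct children of $x$. Let $y=y_0,y_1,\dots,y_k=z$ and $x_1,\dots,x_k$ be nodes with $x_j\to y_{j-1}$ and $x_j\to y_j$ in $\cl(t)$. For $1\le j\le k$, let $\alpha$ put $\nabla\phi_j$ at $x_j$ and put $\phi_j$ at $y_{j-1}$ and at $y_j$. Obtain $\beta$ from $\alpha$ by putting $\lnot\nabla(\hat\alpha(y)\lor\hat\alpha(z))$ at $x$. The axiom is $\lnot[t,\beta]$.
\end{description}
Here $\phi$ and the $\phi_j$ are arbitrary formulas. All displayed occurrences of $\nabla$ in one axiom have the same constant $d$, which is arbitrary.

\begin{proposition}\label{prop.tree}
The tree axioms for $i$ are valid on $\CC$-models, and any system containing them is adequate for $i$.
\end{proposition}
\begin{proof}
Validity of \ax{H\bot} and \ax{H\Box} follows from Lemma~\ref{lem.cl}(a). For \ax{H\nabla}, the same lemma shows that every realization $g$ of $\alpha$ preserves the edges of $\cl(t)$. So $d$ has the same value at $g(y_{j-1})$ and $g(y_j)$ for each $j$, and hence at $g(y)$ and $g(z)$.

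Suppose $f$ realizes $\beta$. Let $Y$ and $Z$ be the sets of successors of $f(x)$ satisfying $\hat\alpha(y)$ and $\hat\alpha(z)$ respectively. Both are non-empty. Given $y'\in Y$ and $z'\in Z$, we can redefine $f$ on the disjoint subtrees rooted at $y$ and $z$ to get a realization of $\alpha$ with $y\mapsto y'$ and $z\mapsto z'$. So $y'$ and $z'$ have the same value. Thus $d$ is constant on $Y\cup Z$, contradicting the formula that $\beta$ adds at $x$.

For adequacy, let $T=T(\Gamma,i)$. Induction from the leaves gives:
\begin{quote}
$(*)$ If $t$ is a finite initial subtree of $T$ and $\alpha(u)\in\Gamma_u$ for all $u\in t$, then $\hat\alpha(u)\in\Gamma_u$ for all $u\in t$. In particular $[t,\alpha]\in\Gamma$.
\end{quote}
By $(*)$ and Lemma~\ref{lem.cl}(b), a violation of $H$ in $\cl(T)$ would contradict \ax{H\bot}. Likewise an edge $x\to y$ with $\Box\phi\in\Gamma_x$ and $\lnot\phi\in\Gamma_y$ would contradict \ax{H\Box}. If $\Diamond\top$ is an axiom, every node has a child. This proves (C0).

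Let $v(y)$ be the class of $y$ under the least equivalence relation that contains all the pairs $\lr{y,z}$ described in (C1). Then (C1) holds. Suppose distinct children $y,z$ of $x$ are equivalent. Then there are nodes $x_j,y_j$ as in \ax{H\nabla} with $y_{j-1}\approx_{x_j}y_j$, witnessed by formulas $\phi_j$. Take a finite initial subtree $t$ whose closure contains these nodes and edges, and form $\alpha$ and $\beta$. By $(*)$, the formula $\chi=\hat\alpha(y)\lor\hat\alpha(z)$ lies in $\Gamma_y\cap\Gamma_z$. If $\nabla\chi\notin\Gamma_x$, then $(*)$ gives $[t,\beta]\in\Gamma$, contradicting \ax{H\nabla}. So $y\approx_x z$, which proves (C2).
\end{proof}

The axioms of \SLKvr\ are valid on all models and the standard rules preserve validity. So Lemma~\ref{lem.truth} yields our first theorem.

\begin{theorem}\label{thm.horn}
If every $\CC_i$ is a Horn class, then \SLKvr\ with the tree axioms for all agents is sound and strongly complete for $\CC$-models.
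\end{theorem}

\subsection{The modal cube}

Let $E(\phi,\psi)$ abbreviate $\Diamond\phi\land\Diamond\psi\land\nabla(\phi\lor\psi)$. It says that the value given $\phi$ and the value given $\psi$ both exist and are equal. Consider these schemas.
\begin{center}
\begin{tabular}{ll}
\ax{V4} & $\nabla\phi\to\Box\nabla\phi$\\
\ax{V5} & $\Diamond\nabla\phi\to\nabla\phi$\\
\ax{J4} & $\nabla\phi\land\nabla\psi\land\Diamond E(\phi,\psi)\to\nabla(\phi\lor\psi)$\\
\ax{J5} & $E(\phi,\psi)\to\Box(\nabla\phi\land\nabla\psi\to\nabla(\phi\lor\psi))$\\
\ax{JT} & $\nabla\phi\to\nabla(\psi\land\nabla\psi\land\Diamond(\phi\land\psi))$
\end{tabular}
\end{center}
The first two are the introspection principles of \cite{WF14}. For a cube class other than KTB, its \emph{cube axioms} are those of the usual schemas \ax{D}, \ax{T}, \ax{B}, \ax{4}, \ax{5} that are valid on it, together with the following.
\begin{center}
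\begin{tabular}{l|l}
class & schemas for $\nabla$\\\hline
K, KD, KT, KB, KDB & none\\
K4, KD4 & \ax{V4}, \ax{J4}\\
S4 & \ax{V4}, \ax{J4}, \ax{JT}\\
K5, KD5 & \ax{V5}, \ax{J5}\\
K45, KD45, KB5, S5 & \ax{V4}, \ax{V5}
\end{tabular}
\end{center}

\begin{proposition}\label{prop.cube}
Let $\CC_i$ be a cube class other than KTB. Its cube axioms for agent $i$ are valid on $\CC$-models, and any system containing them is adequate for $i$.
\end{proposition}
\begin{proof}
Suppose the successor set of $s$ is contained in that of $s'$. Then $\nabla\phi$ at $s'$ implies $\nabla\phi$ at $s$. Also, $E(\phi,\psi)$ at $s$ and $\nabla\phi\land\nabla\psi$ at $s'$ imply $\nabla(\phi\lor\psi)$ at $s'$. Successor sets shrink along the edges of a transitive graph and grow along those of a Euclidean one. This gives the validity of \ax{V4}, \ax{J4}, \ax{V5} and \ax{J5}. For \ax{JT}, let $t$ be a successor of $s$ satisfying $\psi\land\nabla\psi\land\Diamond(\phi\land\psi)$. By reflexivity, $t$ has the same value as one of its $\phi$-successors. By transitivity that world is a $\phi$-successor of $s$. So if $\nabla\phi$ holds at $s$, all such $t$ have the same value.

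Now let $T=T(\Gamma,i)$, with root $r$. By the usual canonicity arguments \cite{BRV}, the canonical relation satisfies the conditions defining $\CC_i$. So (C0) follows from Lemma~\ref{lem.cl}(a), together with \ax{D} in the serial cases. It remains to define $v$ for a fixed $d$.

\medskip\noindent\textbf{Case 1}: K, KD, KT, KB, KDB. The successors of $x$ in $\cl(T)$ are its children and at most one other node, namely $x$ or its parent. Give $r$ any value and proceed level by level. At $x$, assign values to the children so that two distinct successors of $x$ have equal values iff they are related by $\approx_x$. This is possible because the union of $\approx_x$ with the identity is an equivalence relation, and at most one successor has a value already.

\medskip\noindent\textbf{Case 2}: K4, KD4, S4. Let $\Gamma\to\Delta$, and let $\Theta,\Theta'$ be successors of $\Delta$, hence of $\Gamma$. We have:
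\begin{enumerate}
\item[(i)] if $\Theta\approx_\Gamma\Theta'$, then $\Theta\approx_\Delta\Theta'$;
\item[(ii)] if $\Theta,\Theta'$ are pinned at $\Gamma$ and $\Theta\approx_\Delta\Theta'$, then $\Theta\approx_\Gamma\Theta'$;
\item[(iii)] for S4, if $\Theta$ is pinned at $\Gamma$ and $\Delta\approx_\Delta\Theta$, then $\Delta$ is pinned at $\Gamma$.
\end{enumerate}
Item (i) follows from \ax{V4}. For (ii), take $\phi\in\Theta$ and $\psi\in\Theta'$ with $\nabla\phi,\nabla\psi\in\Gamma$, and $\chi\in\Theta\cap\Theta'$ with $\nabla\chi\in\Delta$. After replacing $\phi,\psi$ by $\phi\land\chi,\psi\land\chi$, we have $E(\phi,\psi)\in\Delta$. So $\nabla(\phi\lor\psi)\in\Gamma$ by \ax{J4}. For (iii), take $\phi\in\Theta$ with $\nabla\phi\in\Gamma$, and $\psi\in\Delta\cap\Theta$ with $\nabla\psi\in\Delta$. Then $\psi\land\nabla\psi\land\Diamond(\phi\land\psi)\in\Delta$, and \ax{JT} applies.

For each node $x$ we define a function $g_x$ on the sets pinned at $\Gamma_x$, such that $g_x(\Theta)=g_x(\Theta')$ iff $\Theta\approx_{\Gamma_x}\Theta'$. It plays the role of the function $g$ in \cite{WF14,Ding}. On a class $X$ of $\approx_{\Gamma_r}$, let $g_r$ have the value $\lr{r,X}$. Let $y$ be a child of $x$ and $X$ a class of $\approx_{\Gamma_y}$. If some $\Theta\in X$ is pinned at $\Gamma_x$, let $g_y$ have the value $g_x(\Theta)$ on $X$. Otherwise let it have the new value $\lr{y,X}$. This is well defined by (ii), and distinct classes get distinct values by (i). Using (i) and transitivity along a branch, we get:
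\begin{quote}
$(\dagger)$ If $z$ is $x$ or a descendant of $x$, $\Gamma_z\to\Theta$, and $\Theta$ is pinned at $\Gamma_x$, then $g_z(\Theta)$ is defined and equals $g_x(\Theta)$.
\end{quote}
For K4 and KD4, let $v(y)=g_x(\Gamma_y)$, where $x$ is the parent of $y$. For S4, let $v(y)=g_y(\Gamma_y)$. Whenever this is undefined, give $y$ a value used nowhere else.

By $(\dagger)$, $v(y)=g_x(\Gamma_y)$ whenever $x\to y$ in $\cl(T)$ and $\Gamma_y$ is pinned at $\Gamma_x$. This gives (C1). It also gives (C2) for children whose labels are both pinned at $\Gamma_x$. If the label of a child $y$ is not pinned at $\Gamma_x$, then $v(y)$ is used nowhere else or, for S4 and by (iii), has the form $\lr{y,X}$. In both cases no sibling of $y$ has this value.

\medskip\noindent\textbf{Case 3}: K5, KD5. In a Euclidean graph, the relation is an equivalence on the points that have a predecessor. It follows that in $\cl(T)$ the root sees exactly its children, and every other node sees exactly the non-root nodes. By (C0) and \ax{V5}, the labels of all non-root nodes contain the same formulas $\nabla\phi$. So for non-root $x$, the restriction of $\approx_x$ to non-root nodes is a relation $\approx$ independent of $x$. For children $y,z$ of $r$ we have:
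\begin{enumerate}
\item[(iv)] if $y\approx z$, then $y\approx_r z$;
\item[(v)] if $y\approx y$, $z\approx z$ and $y\approx_r z$, then $y\approx z$.
\end{enumerate}
Item (iv) follows from \ax{V5}. For (v), take $\phi\in\Gamma_y$ and $\psi\in\Gamma_z$ with $\nabla\phi,\nabla\psi\in\Gamma_y$, and conjoin both with a witness of $y\approx_r z$. Then $E(\phi,\psi)\in\Gamma_r$, so $\nabla(\phi\lor\psi)\in\Gamma_y$ by \ax{J5}.

Restrict $\approx_r$ to the children of $r$, and let $v(y)$ be the class of $y$ under the least equivalence relation containing $\approx$ and $\approx_r$. Then (C1) holds. For (C2), take a shortest chain joining distinct siblings $y,z$. By transitivity, its steps alternate between $\approx$ and $\approx_r$. An inner step could be merged with its neighbours by (iv) or (v), so there are at most two steps. If $y,z$ are children of $r$, then so are all nodes of the chain, and $y\approx_r z$ by (iv). Otherwise no step is an $\approx_r$-step, and $y\approx z$.

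\medskip\noindent\textbf{Case 4}: K45, KD45, KB5, S5. By \ax{V4} and \ax{V5}, all labels in $T$ contain the same formulas $\nabla\phi$. By transitivity, $x\to y$ in $\cl(T)$ implies $\Gamma_r\to\Gamma_y$. So $\approx_x$ and $\approx_r$ agree on the successors of $x$. Give two distinct nodes the same value iff they are related by $\approx_r$.
\end{proof}

The remaining class is different. On a reflexive symmetric path, each inner point can equate the values of its two neighbours. This produces two chains of equations, one through the even points and one through the odd points. They may be joined arbitrarily far from the place where they are compared.

\begin{proposition}\label{prop.ktb}
Suppose all agents have cube classes and some $\CC_i$ is KTB. For every $k$, some formula valid on $\CC$-models is not derivable from the valid formulas of depth at most $k$ by the standard rules and uniform substitution.
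\end{proposition}
\begin{proof}
Let $n=2k+2$. For this agent $i$ and a fixed constant, define
\begin{align*}
\theta_n&=p_n\land\nabla(p_{n-1}\lor p_n),\\
\theta_x&=p_x\land\nabla(p_{x-1}\lor p_{x+1})\land\Diamond\theta_{x+1}\qquad(0<x<n),\\
\eta&=p_0\land\nabla p_0\to\nabla(p_0\lor\theta_1).
\end{align*}
We first show that $\eta$ is valid. Let $p_0\land\nabla p_0$ hold at $s_0$. By reflexivity, all $p_0$-successors of $s_0$ have the value of $s_0$. A successor $s_1$ satisfying $\theta_1$ starts a path $s_1,\dots,s_n$ with $\theta_x$ true at $s_x$. By symmetry, $s_{x-1}$ and $s_{x+1}$ have the same value for $0<x<n$. By symmetry and reflexivity, so do $s_{n-1}$ and $s_n$. Hence $s_1$ also has the value of $s_0$.

Next we interpret the language in a non-standard way on $W=\{0,\dots,n\}$. Let $x\to_i y$ iff $|x-y|\le1$. Call a set $X$ of successors of $x$ \emph{small at $x$} if
$$x=0\text{ and }|X|\le1,\qquad\text{or}\qquad 0<x<n\text{ and }x\notin X,\qquad\text{or}\qquad x=n.$$
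For every $d$, declare $\nabla_i(\phi,d)$ true at $x$ iff the set of $\phi$-successors of $x$ is small at $x$. For $j\ne i$, let $\to_j$ be the identity and let $\nabla_j(\phi,d)$ be always true. Let $L$ be the set of formulas true everywhere in $W$ under all valuations. The interpretation is compositional, so $L$ is closed under substitution and the standard rules. If each $p_x$ is true exactly at $x$, then $\theta_x$ is true at $x$ and $\eta$ is false at $0$. So $\eta\notin L$.

It remains to show that $L$ contains every valid formula of depth at most $k$. Fix a valuation on $W$ and lift it to $W\times\{0,1\}$. Let $\to_i$ on this set be the least reflexive symmetric relation that joins $\lr{x,e}$ to $\lr{x+1,e}$ for $x<n$, and joins $\lr{x,0}$ to $\lr{x,1}$ for $0<x<n$. Give the other agents the identity, which belongs to every cube class. We get two $\CC$-models by giving every constant, at $\lr{x,e}$, the value
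$$\lr{x\bmod 2,\,e}\ \text{ in }\M_1,\qquad\qquad e\ \text{ in }\M_2.$$
The projection maps the successors of $\lr{x,e}$ onto those of $x$. Let $X$ be a set of successors of $x$. By inspection, the successors of $\lr{x,e}$ lying over $X$ carry at most one value iff $X$ is small at $x$. This holds in $\M_1$ when $x\ne n$, and in $\M_2$ when $x\ne0$. By induction, a formula of depth at most $m$ has the same truth value at $x$ as at $\lr{x,e}$ in $\M_1$ if $x+m\le n$, and as at $\lr{x,e}$ in $\M_2$ if $x\ge m$. For $m=k$, every $x$ meets one of these conditions. So a valid formula of depth at most $k$ is true at every $x$.
\end{proof}

A schema is a formula whose letters stand for arbitrary formulas and whose agents and constants may range over specified sets. All instances of finitely many valid schemas arise by substitution from valid formulas of bounded depth. So Lemma~\ref{lem.truth} and Propositions~\ref{prop.cube} and~\ref{prop.ktb} give the following.

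\begin{theorem}\label{thm.cube}
Suppose every $\CC_i$ is a cube class. The logic of $\CC$-models is axiomatizable by finitely many schemas over the standard rules if and only if no $\CC_i$ is KTB. In that case \SLKvr\ with the cube axioms for all agents is sound and strongly complete.
\end{theorem}

\section{Complexity}

It is folklore that knowing a value from a finite range amounts to knowing each of its binary digits. So $\nabla$ can be eliminated in polynomial time if exponentially many values always suffice. Most of this section proves that they do. The models we construct may have infinitely many worlds.

\subsection{Bounding the number of values}

Fix a formula $\phi_0$ of length $n\ge2$ that is true at some world of a $\CC$-model $\M=\lr{S,O,(\to_i),V,V_\D}$. Write $\|\psi\|$ for the truth set of $\psi$ in $\M$, and fix a constant $d_0$. The set $Q$ of \emph{requests} of an agent $i$ consists of the pairs
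\begin{itemize}
\item $\lr{\|\psi\|,d}$ for each subformula $\nabla_i(\psi,d)$ of $\phi_0$,
\item $\lr{\|\lnot\psi\|,d_0}$ for each subformula $\Box_i\psi$ of $\phi_0$,
\item $\lr{S,d_0}$, which will take care of seriality.
\end{itemize}
So $|Q|\le n$. For $q=\lr{X,d}$ and $Y\subseteq S$, let
$$\#_qY=\min\bigl(2,\,|\{V_\D(d,y)\mid y\in X\cap Y\}|\bigr).$$
Let $R(x)$ be the set of $i$-successors of $x$. Choose $A(x)\subseteq R(x)$ with $|A(x)|\le2n$ and $\#_qA(x)=\#_qR(x)$ for all $q\in Q$.

\begin{definition}
An $i$-piece with root $r$ and labels in $S$ is \emph{faithful} if $\lambda$ is a homomorphism into $\lr{S,\to_i}$ and, for all $x$ with $\dist(r,x)<n$ and all $q=\lr{X,d}\in Q$,
$$\min\bigl(2,\,|\{v(d,y)\mid x\to y,\ \lambda(y)\in X\}|\bigr)=\#_qR(\lambda(x)).$$
\end{definition}

\begin{lemma}\label{lem.faithful}
Suppose that for all $s\in S$ and $i\in\Ag$ there is a faithful $i$-piece with root label $s$ and values in $\{1,\dots,k\}$. Then $\phi_0$ is satisfiable in a $\CC$-model with $k$ values.
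\end{lemma}
\begin{proof}
Glue the pieces, starting from a world satisfying $\phi_0$, and pull back $V$ along $\lambda$. We claim that a subformula $\psi$ of $\phi_0$ has the same truth value at $x$ and at $\lambda(x)$ whenever $\delta(x)+depth(\psi)\le n$. Only the modal steps of the induction need comment. There $\delta(x)<n$, so the faithfulness equation holds at $x$ in each copy containing $x$. Every successor $y$ has $\delta(y)\le\delta(x)+1$, so the induction hypothesis applies to it. Finally, a box formula is true iff the count for its request is $0$, and a $\nabla$-formula is true iff the count is at most $1$.
\end{proof}

To build faithful pieces we distinguish whether the clauses force long edges, an idea taken from \cite{MOK}. For $a,b\ge0$ and $\ell\ge1$, the \emph{shortcut law} with parameters $a,b,\ell$ says:
$$\text{if }x_0\to x_1\to\dots\to x_{a+\ell+1+b},\text{ then }x_a\to x_{a+\ell+1}.$$
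Transitivity is the case $a=b=0$, $\ell=1$. Call a clause set $H$ \emph{short} if, for every tree $t$, each edge of $\cl(t)$ increases the level by at most one.

\begin{lemma}\label{lem.dich}
Either $H$ is short, or there is one shortcut law that holds throughout $\mathcal G(H)$.
\end{lemma}
\begin{proof}
Let $P$ be the tree $0\to1\to2\to\cdots$. For any tree $t$, the level map is a homomorphism into $\cl(P)$. By Lemma~\ref{lem.cl}(a), applied to the clauses with atomic heads, it is a homomorphism from $\cl(t)$. So if $H$ is not short, $\cl(P)$ has an edge $a\to a+\ell+1$ with $\ell\ge1$. By Lemma~\ref{lem.cl}(b), this edge lies in the closure of some segment $\{0,\dots,a+\ell+1+b\}$. Lemma~\ref{lem.cl}(a) now gives the law.
\end{proof}

\begin{lemma}\label{lem.short}
If $\CC_i$ is a Horn class with a short clause set, then every $s\in S$ is the root label of a faithful $i$-piece with at most $(2n)^{n+1}$ values.
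\end{lemma}
\begin{proof}
Let $t$ be the tree of finite sequences $s=x_0,x_1,\dots,x_m$ with $x_{j+1}\in A(x_j)$, each labelled by its last entry. By Lemma~\ref{lem.cl}(a), $\cl(t)$ satisfies the clauses and $\lambda$ is a homomorphism on it. It is serial if $\lr{S,\to_i}$ is.

At most $k=(2n)^{n+1}$ nodes have level at most $n$. For each $d$, give these nodes the values of their labels, renamed injectively into $\{1,\dots,k\}$. Give all other nodes the value $1$. If $\dist(r,x)<n$, then by shortness all successors of $x$ have level at most $n$. The set of their labels lies between $A(\lambda(x))$ and $R(\lambda(x))$, so the piece is faithful.
\end{proof}

Under a shortcut law, the search for witnesses need not stop at any level. We select witnesses by induction on a rank, in the spirit of selective filtration for subframe logics \cite{Fine,Dvorkin}. Within one rank the selection gives an infinite sequence of small blocks, any infinite subsequence of which is enough. We then merge values by a random colouring and keep the blocks that survive.

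\begin{lemma}\label{lem.long}
Suppose $\lr{S,\to_i}$ satisfies the shortcut law with parameters $a,b,\ell$. Let $m=2\ell n$ and $k=2n\,m^{3(a+b+m)+5}$. Then every $s\in S$ is the root label of a faithful $i$-piece with at most $k$ values.
\end{lemma}
\begin{proof}
For a colouring $c:O\to\{1,\dots,k\}$, define $\#^c_q$ like $\#_q$, but counting the colours $c(V_\D(d,y))$. Call $U\subseteq S$ \emph{$c$-closed} if
\begin{equation}\label{eq.closed}
\#^c_q(R(x)\cap U)=\#_qR(x)\qquad\text{for all }q\in Q
\end{equation}
holds at every $x\in U$. The left side is monotone in $U$ and never exceeds the right side. So there is a largest $c$-closed set $U_c$.

It suffices to find $c$ with $s\in U_c$. Indeed, the subgraph induced on $U_c$ then belongs to $\CC_i$, since seriality is preserved by the request $\lr{S,d_0}$. With root $s$, the inclusion as $\lambda$, and $v=c\circ V_\D$, it is a faithful piece.

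\medskip\noindent\textbf{Step 1: random colourings.} Colour the values independently and uniformly, that is, use the product measure on $\{1,\dots,k\}^O$. Say that $c$ \emph{separates} $Y\subseteq S$ if, for each constant $d$ occurring in $Q$, it is injective on $\{V_\D(d,y)\mid y\in Y\}$. If $|Y|\le m$, this fails with probability at most $\varepsilon=nm^2/k$. Say that $x$ has \emph{risk at most $p$} if there is a measurable event of probability at least $1-p$ on which $x\in U_c$.

If $c$ separates $A(x)$ and $A(x)\subseteq U_c$, then $U_c\cup\{x\}$ is $c$-closed. Note that $m\ge4$. So for $p\ge\varepsilon$:
\begin{equation}\label{eq.step}
\text{if all members of $A(x)$ have risk at most $p$, then $x$ has risk at most $m^3p$.}
\end{equation}

\medskip\noindent\textbf{Step 2: ranks.} Call $x$ \emph{deep} if some path of length $a$ ends at $x$. Let $h(x)$ be the largest $j\le b$ such that some path of length $j$ starts at $x$, and call $x$ \emph{tall} if $h(x)=b$. Successors of deep worlds are deep, and predecessors of tall worlds are tall. For $j\in\mathbb Z/\ell\mathbb Z$, let $W_j(x)$ be the set of tall worlds reachable from $x$ by a path of positive length congruent to $j$. The shortcut law shortens by $\ell$ any path of length greater than $\ell$ from a deep world to a tall one. Hence
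\begin{equation}\label{eq.tall}
\text{if $x$ is deep, then $W_1(x)$ is the set of tall successors of $x$.}
\end{equation}
The \emph{rank} of $x$ is
$$\rho(x)=h(x)+\sum_{j\in\mathbb Z/\ell\mathbb Z}\ \sum_{q\in Q}\#_qW_j(x)\ \le\ b+m.$$
Suppose a path of length $e\ge0$ leads from $x$ to $y$. Then $h(y)\le h(x)$ and $W_j(y)\subseteq W_{j+e}(x)$. So $\rho(y)\le\rho(x)$, and
\begin{equation}\label{eq.rank}
\text{if $\rho(y)=\rho(x)$, then $\#_qW_j(y)=\#_qW_{j+e}(x)$ for all $j,q$.}
\end{equation}
A non-tall successor $y$ of $x$ has $h(y)<h(x)$, and so has smaller rank.

Let $p\ge\varepsilon$, and assume that all deep worlds of rank less than $\rho$ have risk at most $p$. Let $x$ be a deep world of rank $\rho$. Steps 3 and 4 show that $x$ has risk at most $m^3p$.

\medskip\noindent\textbf{Step 3: blocks.} Below, ``reachable'' allows the empty path. We construct worlds $x=u_0,u_1,\dots$ of rank $\rho$ and sets $B_0,B_1,\dots$ of size at most $m$ such that:
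\begin{description}
\item[(B1)] every member of $B_t$ is reachable from $u_t$, and $\#_q(B_t\cap W_j(u_t))=\#_qW_j(u_t)$ for all $j,q$;
\item[(B2)] $u_{t+1}$ is reachable from $u_t$ and from every member of $B_t$ of rank $\rho$.
\end{description}
Given $u_t$, we maintain a current world $u$ of rank $\rho$ and a path from $u_t$ to $u$, of length $e$. Initially $u=u_t$ and $e=0$. For each $j$ and each $q=\lr{X,d}$ in turn, repeat the following $\#_qW_j(u_t)$ times. Choose $y\in X\cap W_{j-e}(u)$; on a second repetition, choose it with a value of $d$ different from that of the first choice. This is possible by \eqref{eq.rank}, and $y\in W_j(u_t)$. Add $y$ to $B_t$. If $y$ has rank $\rho$, extend the path to $y$ and make $y$ the current world. The last current world is $u_{t+1}$.

\medskip\noindent\textbf{Step 4: surviving blocks.} Let $Y_t$ consist of $x$ and the members of $B_t$ of rank $\rho$. Call $t$ \emph{good} for $c$ if
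\begin{itemize}
\item $c$ separates $B_t$ and each $A(y)$ with $y\in Y_t$, and
\item $U_c$ contains $B_t\setminus Y_t$ and the non-tall members of each $A(y)$ with $y\in Y_t$.
\end{itemize}
The first item concerns at most $m+2$ sets. The second concerns at most $m(m+2)$ worlds, all deep and of rank less than $\rho$. Since $(m+2)\varepsilon+m(m+2)p\le m^3p$, there is an event $G_t$ of probability at least $1-m^3p$ on which $t$ is good. The event
$$G=\bigcap_N\bigcup_{t\ge N}G_t$$
is a decreasing intersection of events of probability at least $1-m^3p$, so it has at least that probability. No independence between the $G_t$ is needed.

Fix $c\in G$, so that infinitely many $t$ are good. Let $U$ be the union of $U_c$ and all $Y_t$ with $t$ good. Then $x\in U$, and $B_t\subseteq U$ for each good $t$. We show that $U$ is $c$-closed. Equation \eqref{eq.closed} holds at the members of $U_c$, so let $y\in Y_t$ with $t$ good, and let $q=\lr{X,d}$.

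Choose a good $t'>t$. By (B2) some path, say of length $e$, leads from $y$ to $u_{t'}$. Then $B_{t'}\cap W_{1-e}(u_{t'})\subseteq U\cap W_1(y)$. As $c$ separates $B_{t'}$, (B1) and \eqref{eq.rank} give
$$\#^c_q(U\cap W_1(y))=\#_qW_1(y).$$
By \eqref{eq.tall}, $W_1(y)$ is the set of tall successors of $y$. If the displayed number is $2$, then \eqref{eq.closed} holds for $y$ and $q$. Otherwise all tall successors of $y$ in $X$ have the same value of $d$, and if there are any, one of them lies in $U$. The non-tall members of $A(y)$ lie in $U$ as well. So every value of $d$ on $X\cap A(y)$ is also taken on $X\cap R(y)\cap U$. Since $c$ separates $A(y)$, \eqref{eq.closed} holds in this case too. Thus $x\in U_c$ for all $c\in G$, as required.

\medskip\noindent\textbf{Step 5: conclusion.} By induction on $\rho$, starting with $p=\varepsilon$, deep worlds of rank $\rho$ have risk at most $m^{3(\rho+1)}\varepsilon$. Every world reached from $s$ by a path of length $a$ is deep. Applying \eqref{eq.step} $a$ times, we find that $s$ has risk at most $m^{3(a+b+m+1)}\varepsilon=1/2$. So $s\in U_c$ for some $c$.
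\end{proof}

By Lemma~\ref{lem.dich}, each Horn class falls under Lemma~\ref{lem.short} or Lemma~\ref{lem.long}, with parameters that depend only on the class. Each transitive subframe class falls under Lemma~\ref{lem.long}. Both bounds are $n^{O(n)}$, and for finitely many classes we can take the largest. Lemma~\ref{lem.faithful} now gives:

\begin{theorem}\label{thm.values}
Suppose each $\CC_i$ is a Horn class or a transitive subframe class, and only finitely many different classes occur. Then there is an integer $C$ such that every formula of length $n\ge2$ satisfiable in a $\CC$-model is satisfiable in a $\CC$-model with at most $n^{Cn}$ values.
\end{theorem}

\subsection{Eliminating the knowing-what operator}

Let $\phi_0$ have length $n$, and let $\kappa\ge1$. Take new letters $q_{d,1},\dots,q_{d,\kappa}$ for each constant $d$ in $\phi_0$, and a new letter $p_o$ for each occurrence $o$ of a subformula $\nabla_i(\psi_o,d)$. Define a translation $*$ on occurrences of subformulas. It fixes atoms, commutes with the Boolean connectives and the boxes, and sends $o$ to
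$$\bigwedge_{j=1}^{\kappa}\bigl(\Box_i(p_o\to q_{d,j})\lor\Box_i(p_o\to\lnot q_{d,j})\bigr).$$
The \emph{address} of an occurrence is the list of the agents of the operators $\Box$ and $\nabla$ that have it in their scope, outermost first. If $\psi_o$ has address $i_1,\dots,i_m$, let $\Box_o$ stand for $\Box_{i_1}\cdots\Box_{i_m}$. Put
$$tr_\kappa(\phi_0)=\phi_0^*\land\bigwedge_o\Box_o(p_o\leftrightarrow\psi_o^*).$$
This is an ordinary formula with $O(n\kappa+n^2)$ symbols.

\begin{lemma}\label{lem.tr}
On any frame, $\phi_0$ is satisfiable with at most $2^\kappa$ values if and only if $tr_\kappa(\phi_0)$ is satisfiable.
\end{lemma}
\begin{proof}
Given a model of $\phi_0$ with values in $\{0,1\}^\kappa$, let $q_{d,j}$ record the $j$th digit of the value of $d$, and let $p_o$ have the truth set of $\psi_o$. Then every occurrence agrees everywhere with its translation, so $tr_\kappa(\phi_0)$ holds wherever $\phi_0$ does.

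Conversely, let $tr_\kappa(\phi_0)$ be true at $s$. Let the value of $d$ at a world be the string of truth values of $q_{d,1},\dots,q_{d,\kappa}$ there. By induction, each occurrence agrees with its translation at all worlds reached from $s$ along its address. For an occurrence $o$ of $\nabla_i(\psi_o,d)$, the conjunct for $o$ and the induction hypothesis show that $p_o$ and $\psi_o$ agree on the $i$-successors of such a world. The translation then says that the $\psi_o$-successors agree on every digit.
\end{proof}

Take $\kappa=Cn\lceil\log_2n\rceil$, with $C$ from Theorem~\ref{thm.values}. Then $tr_\kappa$ reduces satisfiability for \LKvr\ to ordinary satisfiability. The reduction in the other direction is the identity.

\begin{theorem}\label{thm.complexity}
Suppose each $\CC_i$ is a Horn class or a transitive subframe class, and only finitely many different classes occur. Then the satisfiability problems on $\CC$-models for \LKvr\ and for ordinary modal logic are equivalent under polynomial-time many-one reductions.
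\end{theorem}

\begin{corollary}
The satisfiability problem for \LKvr\ has the following complexity.
\begin{enumerate}
\item[(a)] For one agent and a finite set of Horn clauses that has a model, it is \NP-complete or \PSPACE-complete.
\item[(b)] For one agent, it is \PSPACE-complete on K4, S4, KB and KTB, and \NP-complete on K5, K45, KD45, S5 and S4.3.
\item[(c)] For a fixed finite number of agents, at least two, that all have the same class among K, KT, S4, KD45 and S5, it is \PSPACE-complete.
\end{enumerate}
\end{corollary}
\begin{proof}
Each statement is known with ordinary modal logic in place of \LKvr. See \cite{MOK} for (a), \cite{Ladner,HS,HR,Spaan} for (b), and \cite{HM} for (c).
\end{proof}

The theorem does not extend to arbitrary frame classes, even for one agent.

\begin{proposition}
There is a class of graphs on which satisfiability for one-agent \LKvr\ is not Turing reducible to ordinary modal satisfiability.
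\end{proposition}
\begin{proof}
For $m\ge1$, define a graph $F_m$ as follows. A root sees all two-element subsets of $\N$. Each such subset sees its two elements. Each number sees the first point of one common directed chain with $m$ points. Let $F_m^+$ have one more successor of the root, which sees only the number $0$.

An ordinary formula satisfiable on $F_m$ is satisfiable on $F_m^+$. Indeed, two numbers agree on its letters, and by symmetry we may take them to be $0$ and $1$. Giving the new point the valuation of $\{0,1\}$ yields a model bisimilar to the old one over those letters. So, for a set $J$ of positive integers, the ordinary satisfiability problem of $\{F_m^+\mid m\ge1\}\cup\{F_m\mid m\in J\}$ does not depend on $J$.

On the other hand, $\Box\lnot\nabla(\top,d)\land\Diamond^{m+2}\Box\bot$ is satisfiable at the root of $F_m$ and at no other point of any of these graphs. So it is satisfiable on the class iff $m\in J$. Now choose $J$ not computable from the fixed ordinary problem.
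\end{proof}

\section{Conclusion}

Both results of \cite{Ding}, completeness and the fact that $\nabla$ adds nothing to the complexity, extend to agents constrained separately by equality-free Horn clauses and seriality, the second when finitely many different classes are used. Finite axiomatizability does not always extend, and within the modal cube it fails exactly at KTB.

Several questions remain. We have not determined which Horn classes outside the cube have finitely axiomatizable logics, or whether KTB has a finite axiomatization with an additional rule. Our gluing argument needs the agents to be independent, so clauses that mention several relations are not covered. Neither are clauses with equality, nor existential conditions such as the confluence of S4.2. Finally, the bound $n^{O(n)}$ is enough for the reduction, but we do not know whether polynomially many values suffice on every Horn class.

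\end{document}
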